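# Design Jittering at the Optimal Sample Size: A Sharp Recovery Threshold for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** 2D Stability Selection fits the Lasso to half-samples whose design has been perturbed by Gaussian noise. Its recovery theory rests on a theorem of Nouraie, Zhu and Muller for one such fit. On a fixed design, that theorem needs at least of order $s^2\log p$ observations to find $s$ relevant variables among $p$. We determine when one fit succeeds. Given the half-sample, the fit behaves as an elastic net with an explicit Gaussian fluctuation, but both penalties differ from those of the expected objective by degrees-of-freedom factors. Our error bound has absolute constants and holds for all designs and noise covariances. It yields a recovery threshold with its exact leading constant, of order $s\log p$ in well-conditioned problems. Under the uncorrected irrepresentable condition of the earlier theorem, we lower the requirement to order $s\log p+s^{3/2}$ and prove that neither term can be removed. Below order $s^{3/2}$, the uncorrected condition is neither sufficient nor necessary.

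**Keywords:** Design Jittering, Stability Selection, Irrepresentable Condition, Measurement Error, Elastic Net, Sharp Threshold

**MSC 2020 Classification:** Primary 62J07; secondary 60B20, 62E17

## 1 Introduction

### 1.1 Problem and approach

Consider the linear model $Y=X_0\beta+\varepsilon$ with $p$ variables and independent $\mathcal N(0,\sigma^2)$ errors. The vector $\beta$ has support $S$, with $1\le s=|S|<p$, and signs $z=\operatorname{sign}(\beta_S)$. Nouraie, Zhu and Muller [1] proposed 2D Stability Selection (2D-SS) to find $S$ when some irrelevant variables, which they call confounders, are correlated with the relevant ones. Like Stability Selection [2], it aggregates Lasso fits on random half-samples $I$, but it first adds Gaussian noise to the design.

We write $n$ for the size of a half-sample (their $n_1$) and $\nu^2$ for the combined variance of the injected noise and any measurement error. One fit minimises
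$$\frac1{2n}\|Y_I-Zb\|_2^2+\lambda\|b\|_1,\qquad Z=X_{0,I}+\widetilde W,$$
where $\lambda>0$ and $\widetilde W$ has independent $\mathcal N(0,\nu^2)$ entries. Averaging over $\widetilde W$ turns this objective into an elastic net with ridge weight $\nu^2$. With $\Sigma$ the Gram matrix of $X_0$, this leads to the elastic-net irrepresentable condition EIC$_\nu$:
$$c_\nu:=\|\Sigma_{S^cS}(\Sigma_{SS}+\nu^2I_s)^{-1}v_\nu\|_\infty\le1-\eta,\qquad v_\nu:=z+\frac{\nu^2}{\lambda}\beta_S. \tag{1}$$

The central recovery result of [1], their Theorem 3, shows that one fit recovers $S$ under (1) and three further hypotheses. For every standardised design, those hypotheses force $n\ge4s^2\log p$ and $\lambda\gtrsim(\sigma+\nu\|\beta\|_1)\sqrt{\log p/n}$. For Gaussian designs, the dual-feasibility conditions of their Theorem 7 are of order $s\log p$ when a bias term is small, and of order $s^2/\log p$ otherwise.

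We start from the observation that the expected objective is not the right centre for the fit. The fitted coefficients adapt to the particular noise matrix, which changes the penalties by a relative amount of order $s/n$. We compute this change by Gaussian integration by parts. Once it is removed, what remains is Gaussian up to a lower-order error.

### 1.2 Contributions

*(i) The effective elastic net.* We identify the penalties that a jittered fit actually has (Proposition 1). Its coefficients and dual variables equal those of this elastic net plus an explicit Gaussian vector, up to an error that is smaller than their natural scale by the factor $\sqrt{(s+\log p)/n}$ (Theorem 1). No bound on the entries, the condition number or the coherence of the design is needed.

*(ii) A sharp threshold.* Recovery succeeds above, and fails below, an explicit sample size $n^\star$ (Theorem 2). In well-conditioned problems $n^\star\asymp s\log p$ and the transition window is of lower order. A separate lower bound holds for all designs, coefficients and penalties (Proposition 2).

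*(iii) The optimal form of the earlier theorem.* In the setting of [1, Theorem 3], including the random half-sample and hypothesis (1), we replace $s^2\log p$ by $s\log p+s^{3/2}$, and $\|\beta\|_1$ by $\|\beta\|_2$ (Theorem 3). Up to absolute constants, the hypotheses of [1] always imply ours. The exponent $3/2$ is optimal (Proposition 3).

### 1.3 Motivating example

Take $s$ orthonormal relevant variables and one standardised confounder that has covariance $1/\sqrt{2s}$ with each of them. Let three quarters of the relevant coefficients equal $2$ and the others $-8$, and let $\nu=\sigma=1$. Suppose that $s\log^2s\ll n\le s^{3/2}/6$.

At $\lambda=1$ we have $c_\nu=0$, the most favourable value possible. Yet on the design constructed in the appendix, the jittered fit fails with probability tending to one. At $\lambda=1-s/n$ we have $c_\nu>1$, and the fit succeeds with probability tending to one. A correction of relative size $s/n$ can therefore reverse the prediction of (1) in both directions.

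### 1.4 Related work

*Support recovery.* The primal–dual witness, and the threshold $2s\log(p-s)$ for the Lasso on a standard Gaussian design, are due to Wainwright [3]. Condition (1) comes from the theory of the elastic net [4], and the link between noise and ridge penalties from Bishop [5]. For Gaussian designs, [1, Theorem 8] gives the exact law of the witness, from which that special case of our results could also be derived. That law relies on centred rows and does not cover fixed designs.

*Measurement error.* Sørensen, Frigessi and Thoresen [6] prove sign consistency of the uncorrected Lasso for fixed $p$. Their finite-sample conditions involve the realised noisy Gram matrix. The sign-consistency guarantee of CoCoLasso [7] covers fixed designs and sub-Gaussian errors, but it concerns a corrected estimator and assumes $s^2\log p=o(n)$. We know of no earlier sharp threshold for the Lasso on a general fixed design observed with noise.

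*Random matrices.* The fixed-point equation (4) is not new. It is the deterministic equivalent for information-plus-noise matrices [8, 9] at spectral parameter zero; see [10] for recent local laws. The bounds of [9] for bilinear forms are of order $n^{-1/2}$ and assume proportional dimensions and a bounded mean matrix. We need the next order, with exponential tails and without those assumptions. Combining integration by parts with the Poincaré inequality is a standard method in this field [11]. Bellec and Zhang [12] found an analogous degrees-of-freedom correction for the de-biased Lasso, which also matters once $s\gg n^{2/3}$.

### 1.5 Organisation of the paper

The results are stated in Section 2, with the shorter proofs. Section 3 describes their scope. The longer proofs follow the references.

## 2 Methodology

**Setting.** We treat fixed and Gaussian designs together. The data of one fit form the $n\times(p+1)$ matrix
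$$D=[\,Z\ \ Y_I\,]=M+N,\qquad N=G\,\Xi^{1/2}, \tag{2}$$
where $M$ is deterministic, $\Xi\succeq0$, and $G$ has independent standard normal entries. The last column has index $y$. The two models of [1] are special cases:

- **(F)** For a fixed design, conditionally on $I$, we have $M=[X_{0,I}\ \ X_{0,I}\beta]$ and $\Xi=\operatorname{diag}(\nu^2I_p,\sigma^2)$. We write $\Sigma_I=X_{0,I}^\top X_{0,I}/n$.
- **(G)** If $X_0$ has independent $\mathcal N(0,\Sigma)$ rows, then $M=0$ and $\Xi$ is the covariance matrix of a row of $D$.

Model (2) also allows correlated measurement error. Put
$$\widehat Q=D^\top D/n,\qquad A=M^\top M/n,\qquad Q_0=\mathbb E\widehat Q=A+\Xi,\qquad \|x\|^2=x^\top Q_0x .$$
We assume that $T=(Q_0)_{SS}$ is invertible and write $\zeta=z^\top T^{-1}z$. Vectors and matrices indexed by a subset of the coordinates are padded with zeros, so that $\mathbb R^S\subset\mathbb R^{p+1}$. The letter $C$ denotes absolute constants. For $\alpha\in(0,1/2]$, let $\ell=\log(2/\alpha)$ and $L=\log(2p/\alpha)$.

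**The witness.** Let $Q\succeq0$ have an invertible block $Q_{SS}$. Define
$$b(Q)=Q_{SS}^{-1}(Q_{Sy}-\lambda z),\qquad u(Q)=e_y-b(Q).$$
For $j\in S$ and $k\in S^c=\{1,\dots,p\}\setminus S$, define
$$\psi_j(Q)=b_j(Q),\quad w_j(Q)=Q_{SS}^{-1}e_j,\qquad \psi_k(Q)=(Qu(Q))_k,\quad w_k(Q)=e_k-Q_{SS}^{-1}Q_{Sk}.$$
Thus $\widehat\psi=\psi(\widehat Q)$ lists the candidate coefficients on $S$ and the residual correlations on $S^c$.

Let $\mathcal R$ be the event that the Lasso has a unique solution, with support $S$ and signs $z$. Let
$$\mathcal B=\{x\in\mathbb R^p:\ z_jx_j>0\text{ for }j\in S,\ |x_k|<\lambda\text{ for }k\in S^c\}.$$
When $\widehat Q_{SS}$ is invertible, the optimality conditions of the Lasso give [3]
$$\{\widehat\psi\in\mathcal B\}\subseteq\mathcal R\subseteq\{\widehat\psi\in\overline{\mathcal B}\}. \tag{3}$$
For $n\ge4s$ this block is invertible almost surely, by the proof of Lemma 2 in the appendix.

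### 2.1 The Effective Elastic Net

The analysis in [1] centres $\widehat Q$ at its expectation. We centre it at $Q_\star$, defined by
$$Q_\star=\frac{A}{1+\gamma}+\Big(1-\frac sn\Big)\Xi,\qquad \gamma=\frac1n\operatorname{tr}\big(\Xi_{SS}(Q_\star)_{SS}^{-1}\big). \tag{4}$$
From now on $u$, $w_j$ and $\psi$ without an argument are evaluated at $Q_\star$.

**Proposition 1 (Effective penalties).** *Let $n\ge4s$.*

*(a) Equation (4) has a unique solution $\gamma\ge0$. It satisfies $\gamma\le s/(n-s)$, and*
$$(1-s/n)\,Q_0\preceq Q_\star\preceq Q_0. \tag{5}$$

*(b) In model (F), put $\operatorname{df}(t)=\operatorname{tr}\big(\Sigma_{I,SS}(\Sigma_{I,SS}+tI_s)^{-1}\big)$. The equations*
$$t=\nu^2\Big(1-\frac{\operatorname{df}(t)}n\Big),\qquad \lambda_e=\lambda\,\frac{n-\operatorname{df}(t)}{n-s} \tag{6}$$
*determine $t\ge0$ and $\lambda_e$ uniquely. With $v'=z+(1-s/n)(\nu^2/\lambda)\beta_S$,*
$$\psi_S=\beta_S-\lambda_e(\Sigma_{I,SS}+tI_s)^{-1}v',\qquad \psi_{S^c}=\lambda\,\Sigma_{I,S^cS}(\Sigma_{I,SS}+tI_s)^{-1}v'. \tag{7}$$

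*(c) In model (G), (7) holds with $\Sigma$ in place of $\Sigma_I$, $t=\nu^2$ and $\lambda_e=\lambda/(1-s/n)$.*

*Proof.* (a) Let $\phi(\gamma)$ be the normalised trace in (4). Each summand of $Q_\star$ is at most $Q_\star$. Hence $\phi\le s/(n-s)\le1/3$, and differentiation gives $0\le\phi'\le\phi/(1+\gamma)$. So $\phi$ is a contraction of $[0,\infty)$. The bound on $\gamma$ gives $1/(1+\gamma)\ge1-s/n$, which proves (5).

(b) Put $t=(1+\gamma)(1-s/n)\nu^2$ and $\lambda_e=(1+\gamma)\lambda$. The first $p$ rows of $(1+\gamma)Q_\star$ are $[\Sigma_I+tI_p\ \ \Sigma_I\beta]$, which gives (7). Equation (4) becomes $\gamma=(s-\operatorname{df}(t))/(n-s)$, which is equivalent to (6).

(c) Here $Q_\star=(1-s/n)\Xi$, and the same computation applies. ∎

Since $v'=z+(t/\lambda_e)\beta_S$, the vector $\psi_{S^c}/\lambda$ is the irrepresentable statistic of the elastic net with penalties $(\lambda_e,t)$. Equations (6) can be solved explicitly for $(\lambda,\nu^2)$. They therefore convert any calibration of the elastic net, such as [1, Theorem 1], into a finite-sample calibration of the jittered fit.

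### 2.2 Gaussian Approximation of a Jittered Fit

Put $\sigma_j=\|w_j\|$ and $\rho=\|u\|$. Let $V$ be the covariance matrix of $(\sqrt n\,w_j^\top\widehat Qu)_{j\le p}$. The formula for Gaussian fourth moments gives
$$V_{jk}=w_j^\top\big[(u^\top Q_0u)Q_0+Q_0uu^\top Q_0-(u^\top Au)A-Auu^\top A\big]w_k,\qquad V_{jj}\le2\sigma_j^2\rho^2. \tag{8}$$
In models (F) and (G), Lemma 1 in the appendix shows that, for $j\in S$ and $k\in S^c$,
$$\sigma_j^2\le2(T^{-1})_{jj},\qquad \sigma_k^2\le2(Q_0)_{kk},\qquad \lambda^2\zeta\le\rho^2\le2\big(\sigma^2+\nu^2\|\beta\|_2^2+\lambda^2\zeta\big). \tag{9}$$

**Theorem 1 (Gaussian approximation for every design).** *Assume model (2) with $n\ge Cs$. On an extension of the probability space there is a vector $g\sim\mathcal N(0,V)$ such that, for all $j\le p$ and $1\le q\le n/C$,*
$$\mathbb P\left(\Big|\widehat\psi_j-\psi_j-\frac{g_j}{\sqrt n}\Big|>C\sigma_j\rho\,\frac{\sqrt{q(s+q)}}{n}\right)\le e^{-q}.$$
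*Moreover, $|\mathbb E\widehat\psi_j-\psi_j|\le C\sigma_j\rho/n$.*

The appendix contains the proof. The bias bound has no factor $s$, and this is what the choice of $Q_\star$ achieves.

### 2.3 The Threshold for Exact Recovery

Define the margins $m_j=z_j\psi_j$ for $j\in S$ and $m_k=\lambda-|\psi_k|$ for $k\in S^c$. When all of them are positive, put
$$\mathcal M(x)=\max\Big\{\max_{j\in S}\frac{-z_jx_j}{m_j},\ \max_{k\in S^c}\frac{x_k}{\lambda-\psi_k},\ \max_{k\in S^c}\frac{-x_k}{\lambda+\psi_k}\Big\}$$
and
$$n^\star=\big(\mathbb E\,\mathcal M(g)\big)^2,\qquad \varkappa=\max_{j\le p}\frac{\sigma_j\rho}{m_j}.$$
These are deterministic quantities, computed from (4) and (8) for the problem at hand.

**Theorem 2 (Sharp threshold for a single jittered fit).** *Assume model (2) with $n\ge C(s+L)$.*

*(a) Suppose that all margins are positive, and let $\mathsf w=C\varkappa\big(\sqrt\ell+\sqrt{L(s+L)/n}\big)$. Then*
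$$\mathbb P(\mathcal R)\ge1-\alpha\ \text{ if }\ \sqrt n>\sqrt{n^\star}+\mathsf w,\qquad \mathbb P(\mathcal R)\le\alpha\ \text{ if }\ \sqrt n<\sqrt{n^\star}-\mathsf w .$$

*(b) In the same case, $n^\star\le2\log(2p)\max_jV_{jj}/m_j^2\le4\varkappa^2\log(2p)$. In models (F) and (G), as $p-s\to\infty$,*
$$n^\star\ge(2-o(1))\,\frac{\nu^2\rho^2}{\lambda^2}\log(p-s).$$

*(c) If $m_j<-C\sigma_j\rho\sqrt{\ell/n}$ for some $j$, then $\mathbb P(\mathcal R)\le\alpha$.*

*Proof.* (a) By (3), recovery holds if $\mathcal M(\widehat\psi-\psi)<1$ and fails if $\mathcal M(\widehat\psi-\psi)>1$. The function $\mathcal M$ is positively homogeneous, and $|\mathcal M(x)-\mathcal M(x')|\le\max_j|x_j-x_j'|/m_j$. Theorem 1 with $q=L$ and a union bound give
$$|\sqrt n\,\mathcal M(\widehat\psi-\psi)-\mathcal M(g)|\le C\varkappa\sqrt{L(s+L)/n}$$
with probability at least $1-\alpha/2$. The variable $\mathcal M(g)$ is a maximum of at most $2p$ centred Gaussian variables, with variances at most $\max_jV_{jj}/m_j^2\le2\varkappa^2$. By Gaussian concentration, it lies within $C\varkappa\sqrt\ell$ of its mean $\sqrt{n^\star}$ with probability at least $1-\alpha/2$.

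(b) The upper bound is the usual bound for the mean of a Gaussian maximum. For the lower bound, the noise in an irrelevant column $k$ enters $(w_j^\top\widehat Qu)_j$ only in coordinate $k$, through the term $\widetilde W_k^\top Du/n$. Conditioning on everything except this noise shows that $V\succeq\nu^2\rho^2I_{S^c}$.

Hence $g$ has the law of $g'+\nu\rho\xi$, where $\xi$ is standard normal on $S^c$ and $g'$ is centred and independent of $\xi$. Since $\mathcal M$ is convex and $m_k\le\lambda$, Jensen's inequality and symmetry give $\mathbb E\mathcal M(g)\ge(\nu\rho/\lambda)\,\mathbb E\max_k\xi_k$.

(c) By Theorem 1 and (8), $|\widehat\psi_j-\psi_j|\le C\sigma_j\rho\sqrt{\ell/n}$ with probability at least $1-\alpha$. On this event $\widehat\psi\notin\overline{\mathcal B}$. ∎

To see that the threshold is sharp, fix $\alpha$ and $\nu>0$ in model (F) or (G). Suppose that the $\sigma_j$ and $\lambda/m_j$ are bounded, that $\log(p-s)\asymp\log p\to\infty$, and that $s+\log p=o(n)$. Part (b) gives $n^\star\asymp(\rho/\lambda)^2\log p$, and so $\mathsf w=o(\sqrt{n^\star})$. The recovery probability then passes from zero to one as $n/n^\star$ crosses $1$, whatever the correlations among the irrelevant variables. If also $\zeta\asymp s$ and $\sigma^2+\nu^2\|\beta\|_2^2=O(\lambda^2s)$, then (9) gives $n^\star\asymp s\log p$.

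**Example 1.** Let $\Sigma=I_p$ in (G), or $\Sigma_I=I_p$ in (F). Fix $\nu>0$, and let $p\to\infty$ with $\min_{j\in S}|\beta_j|\ge2\lambda$, $s=o(n)$ and $\log s=o(\log p)$. For $k\in S^c$ we have $m_k=\lambda$, and the $g_k$ are independent with variance $(1+\nu^2)\rho^2-u^\top Au$. The coordinates in $S$ contribute a lower-order term to $\mathbb E\mathcal M(g)$. In model (G) this gives
$$n^\star\sim2\log p\,\Big(s+\frac{(1+\nu^2)\sigma^2+\nu^2\|\beta\|_2^2}{\lambda^2}\Big),$$
which becomes the threshold of [3] on setting $\nu=0$. In model (F) the bracket is smaller by $\|v_\nu\|_2^2/(1+\nu^2)^2$.

The next bound needs neither $n\ge C(s+L)$ nor any assumption on the margins. We write $\overline\Phi$ for the standard normal tail function.

**Proposition 2 (A lower bound for all designs).** *In model (F) or (G) with $\nu>0$, for all $n$, $\lambda$ and $\epsilon>0$,*
$$\mathbb P(\mathcal R)\le e^{-n\epsilon^2/2}+\exp\Big\{-2(p-s)\,\overline\Phi\Big((1+\epsilon)\sqrt{n/(\nu^2\zeta)}\Big)\Big\}.$$
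*In particular, $\mathbb P(\mathcal R)\to0$ if $n\to\infty$, $p-s\to\infty$ and $\limsup n/(2\nu^2\zeta\log(p-s))<1$.*

*Proof.* Let $r$ be the residual of the Lasso restricted to $S$. It is a function of $(Z_S,Y_I)$. On $\mathcal R$ we have $Z_S^\top r=n\lambda z$ and $|Z_k^\top r|\le n\lambda$ for $k\in S^c$.

Put $x=T^{-1}z$, so that $\|x\|^2=\zeta$. By Gaussian concentration, $\|Z_Sx\|_2\le(1+\epsilon)\sqrt{n\zeta}$ except with probability $e^{-n\epsilon^2/2}$. On this event and $\mathcal R$, the identity $(Z_Sx)^\top r=n\lambda\zeta$ gives $\|r\|_2\ge\lambda\sqrt{n\zeta}/(1+\epsilon)$.

Given everything except $\widetilde W_{S^c}$, the variables $Z_k^\top r$ are independent and normal with standard deviation $\nu\|r\|_2$. Each lies in $[-n\lambda,n\lambda]$ with probability at most $1-2\overline\Phi(n\lambda/(\nu\|r\|_2))$. Multiplying these bounds proves the claim. ∎

Since $\zeta\ge s/\lambda_{\max}(T)$, order $s\log(p-s)$ observations are necessary whenever $\lambda_{\max}(T)/\nu^2$ is bounded.

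### 2.4 Random Half-Samples and the Uncorrected Condition

For a fixed design, Theorem 2 is conditional on $I$. We now average over $I$ and return to the exact setting of [1, Theorem 3]. The design $X_0$ has $2n$ or $2n+1$ rows $x_i$ with entries bounded by $K$, and $I$ is a uniform subset of size $n$.

Assume that $\bar T=\Sigma_{SS}+\nu^2I_s$ is invertible. Let $\bar A=\mathbb E_IA$ and $\bar Q=\bar A+\Xi$, and let $\bar u,\bar w_j,\bar\psi$ be evaluated at $\bar Q$. These are the population quantities of [1]: we have $\|\bar\psi_{S^c}\|_\infty=\lambda c_\nu$, and $\theta_\nu=\min_{j\in S}z_j\bar\psi_j$ is their sign margin.

Put $\bar\sigma_j^2=(\bar T^{-1})_{jj}$ for $j\in S$ and $\bar\sigma_k^2=K^2+\nu^2$ for $k\in S^c$. Define
$$K_j=\bar\sigma_j+\max_i|x_i^\top\bar w_j|,\qquad h=\max\big\{s,\ \max_ix_{iS}^\top\bar T^{-1}x_{iS}\big\},$$
$$\bar\rho=\lambda\big(\|\bar T^{-1/2}v_\nu\|_2+\|\bar T^{-1/2}z\|_2\big).$$

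**Theorem 3 (Exact recovery under the uncorrected condition).** *If $n\ge ChL$, then with probability at least $1-\alpha$ over the half-sample and all the noise,*
$$|\widehat\psi_j-\bar\psi_j|\le\mathcal E_j:=CK_j\left\{\big(\sigma+\nu\|\beta\|_2+\bar\rho\big)\sqrt{\frac Ln}+\bar\rho\,\frac{\sqrt{sh\ell}}{n}\right\}\quad\text{for all }j\le p.$$
*Consequently, $\mathbb P(\mathcal R)\ge1-\alpha$ if in addition (1) holds, $\max_{k\in S^c}\mathcal E_k<\eta\lambda$ and $\max_{j\in S}\mathcal E_j<\theta_\nu$.*

We defer the proof to the appendix. Call a sequence of problems *regular* if (1) holds, $\theta_\nu>0$, and the quantities $K_j$, $\|\bar T^{-1}\|_{\rm op}$, $\|v_\nu\|_\infty$, $1/\eta$ and $\lambda/\theta_\nu$ are uniformly bounded. Then $h=O(s)$ and $\bar\rho=O(\lambda\sqrt s)$. For fixed $\alpha$, recovery therefore holds once
$$n\gtrsim s\log p+s^{3/2},\qquad \lambda\gtrsim(\sigma+\nu\|\beta\|_2)\sqrt{\log p/n}. \tag{10}$$

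**Remark 1 (Comparison with the earlier theorem).** The improvement is not limited to regular problems. Use the symbols $\kappa_\nu=\|\bar T^{-1}\|_\infty$, $\omega$, $\rho_\nu$ and $g_\nu$ of [1], with $\alpha_I=\alpha$, and put $\bar K^2=K^2+\nu^2$. Their definitions give
$$\kappa_\nu\bar K^2\ge1,\qquad \omega\ge s\bar K^2\sqrt{L/n},\qquad \rho_\nu\ge\bar K(\sigma+\nu\|\beta\|_1)\sqrt{L/n}.$$
Our definitions give, for $j\in S$ and $k\in S^c$,
$$h\le s\kappa_\nu\bar K^2,\qquad K_j\le2\kappa_\nu\bar K,\qquad K_k\le2\bar K(1+\kappa_\nu\|\Sigma_{S^cS}\|_\infty),$$
$$\bar\rho\le\min\big\{2\lambda\sqrt{s\kappa_\nu}\,\|v_\nu\|_\infty,\ 3s\bar K(\|\beta\|_\infty+\kappa_\nu g_\nu)\big\}.$$
On substituting, their conditions (ii)–(iv) yield $n\ge4h^2L$, $\mathcal E_k\le C\eta\lambda$ and $\mathcal E_j\le C\theta_\nu$. Thus their hypotheses imply ours up to absolute constants.

Proposition 2 shows that the term $s\log p$ in (10) is needed. The next result, proved in the appendix, does the same for $s^{3/2}$.

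**Proposition 3 (The exponent $3/2$ is optimal).** *Let $s\to\infty$ through powers of $4$, and let $n$ be a multiple of $2s$ with $n/(s\log^2s)\to\infty$ and $n\le s^{3/2}/6$. There are centred and standardised designs with $p=s+1$ and $K=\sqrt2$ such that, for the parameters of Section 1.3:*

*(a) at $\lambda=1$ the problems are regular, $c_\nu=0$ and the second condition in (10) holds, but $\mathbb P(\mathcal R)\to0$;*

*(b) at $\lambda=1-s/n$ we have $c_\nu>s^{3/2}/(4\sqrt2\,n)>1$, but $\mathbb P(\mathcal R)\to1$.*

The improved sample sizes pass to the aggregated procedure by the Markov argument of [1, Proposition 4].

**Corollary 1 (Aggregation).** *Suppose that $\mathbb P(\mathcal R)\ge1-\alpha$ at noise levels of total grid weight $\pi>1/2$. For any number of replicates, the variables whose averaged selection frequency exceeds $1/2$ are exactly those of $S$, with probability at least $1-\pi\alpha/(\pi-1/2)$.*

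*Proof.* The total weight of the failed fits at these levels has mean at most $\pi\alpha$. By Markov's inequality it is below $\pi-1/2$ with the stated probability. The fits that select exactly $S$ then carry more than half of the weight. ∎

## 3 Discussion

### 3.1 Summary of the findings

A jittered Lasso fit is governed by the elastic net with the penalties (6). The margins of that elastic net and the covariance (8) determine the recovery threshold, including its constant. For regular problems, the uncorrected condition (1) guarantees recovery from order $s\log p+s^{3/2}$ observations, and in general not from fewer.

### 3.2 Limitations and future work

The noise is Gaussian throughout, and the constant $C$ has not been evaluated. As in [1], the conditions involve $S$ and $\beta$, and empirical re-standardisation of the columns is not covered. For fixed designs the exact constant is conditional on the half-sample, while the unconditional Theorem 3 is optimal only in order. Our lower bounds concern one fit. The aggregated frequencies may still separate $S$ when every fit makes some errors, and we have not determined their threshold.

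# Appendices

## Auxiliary Results

We use the following known inequalities.

**(T1)** An $a$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P(f-\mathbb Ef>x)\le e^{-x^2/(2a^2)}$ [13]. For $f$ in the Gaussian Sobolev space $W^{1,q}$ with $q\ge2$, we have $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\|\|\nabla f\|_2\big\|_{L^q}$ [14].

**(T2)** The singular values of a $d\times k$ standard Gaussian matrix, $d\ge k$, lie within $\sqrt k+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$ [15, Cor. 5.35]. If $d\ge k+4$ and $x\ge1$, the smallest singular value $\varsigma$ satisfies [16, Prop. 10.4]
$$\mathbb P\big(1/\varsigma\ge e\sqrt d\,x/(d-k+1)\big)\le x^{-(d-k+1)}.$$

**(T3)** Let $X\sim\chi_n^2$, and let $\xi_0$ be the increasing function of $X$ that is standard normal. Then $|X-n-\sqrt{2n}\,\xi_0|\le C(1+(X-n)^2/n)$ whenever $|X-n|\le n/C$. This is a case of the Komlós–Major–Tusnády quantile inequality [17].

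**(T4)** Let $\epsilon_l$ be independent uniform signs. For vectors $y_l$, with probability at least $1-e^{-q}$ [13, Thm. 6.10],
$$\Big\|\sum\epsilon_ly_l\Big\|_2\le\Big(\sum\|y_l\|_2^2\Big)^{1/2}+\sqrt{8q}\,\Big\|\sum y_ly_l^\top\Big\|_{\rm op}^{1/2}.$$
For symmetric $s\times s$ matrices $B_l$, we have $\mathbb P(\|\sum\epsilon_lB_l\|_{\rm op}>x)\le2s\exp\{-x^2/(2\|\sum B_l^2\|_{\rm op})\}$ [18, Thm. 4.1].

For $q\ge1$, a failure probability $Ce^{-q}$ can be reduced to $e^{-q}$ by enlarging the constants. We do this without comment.

**Lemma 1 (Identities for the witness).** *Let $Q,Q'\succeq0$ have invertible $S$-blocks, and put $\Delta=Q'-Q$. Then*
$$u(Q')-u(Q)=-(Q'_{SS})^{-1}(\Delta u(Q))_S,\qquad \psi_j(Q')-\psi_j(Q)=w_j(Q)^\top\Delta\,u(Q'). \tag{A1}$$
*Moreover, (9) holds in models (F) and (G) when $n\ge4s$.*

*Proof.* For (A1), abbreviate $u=u(Q)$, $u'=u(Q')$ and $w=w_j(Q)$. We have $u'-u\in\mathbb R^S$ and $(Q'u')_S=(Qu)_S=\lambda z$, which gives the first identity.

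If $j\in S$, then $w\in\mathbb R^S$, so $w^\top\Delta u'=w^\top Q(u-u')=b_j(Q')-b_j(Q)$. If $j\in S^c$, then $(Qw)_S=0$, so $w^\top\Delta u'=w^\top(Q'u'-Qu)=(Q'u'-Qu)_j$.

For (9), take $Q=Q_\star$. For $j\in S$ we have $w_j^\top Qw_j=(Q_{SS}^{-1})_{jj}$, and for $k\in S^c$ we have $w_k^\top Qw_k\le Q_{kk}$. Orthogonal decomposition with respect to $Q$ gives
$$u^\top Qu=\min_{b\in\mathbb R^S}(e_y-b)^\top Q(e_y-b)+\lambda^2z^\top Q_{SS}^{-1}z .$$
Now use $\frac34Q_0\preceq Q_\star\preceq Q_0$ and $\|e_y-\beta\|^2=\sigma^2+\nu^2\|\beta\|_2^2$. ∎

**Lemma 2 (Moment bounds that do not depend on the design).** *Let $F$ be a fixed subspace of dimension at most $s+2$. Put*
$$\epsilon_F=\sup\{|x^\top(\widehat Q-Q_\star)x'|:x,x'\in F,\ \|x\|,\|x'\|\le1\},\qquad \Lambda=\|T^{1/2}\widehat Q_{SS}^{-1}T^{1/2}\|_{\rm op}.$$
*If $q\ge1$ and $n\ge C(s+q)$, then $\|\epsilon_F\|_{L^q}\le C\sqrt{(s+q)/n}$ and $\|\Lambda\|_{L^q}\le C$.*

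*Proof.* A vector with $\|x\|=0$ is annihilated by $M$ and $\Xi$, so such directions can be discarded. Let the columns of $B$ be a $Q_0$-orthonormal basis of what remains of $F$. The matrices $U=MB/\sqrt n$ and $H=\Xi^{1/2}B$ are contractions of rank at most $s+2$, and
$$B^\top(\widehat Q-Q_0)B=n^{-1/2}(U^\top GH+H^\top G^\top U)+H^\top(G^\top G/n-I)H .$$
Apply (T2) to the restrictions of $G$ to the ranges of $U$ and $H$. By (5), replacing $Q_0$ with $Q_\star$ adds at most $s/n$. This proves the first bound.

By polar decomposition, $N_S=G'\Xi_{SS}^{1/2}$ for an $n\times s$ standard Gaussian matrix $G'$. Let $\Pi$ project onto a fixed $(n-s)$-dimensional subspace orthogonal to the columns of $M_S$. Let $\varsigma$ be the smallest singular value of $\Pi G'$. For $x\in\mathbb R^S$,
$$\|Dx\|_2\ge\varsigma\|\Xi_{SS}^{1/2}x\|_2,\qquad \|Mx\|_2\le\|Dx\|_2+\|G'\|_{\rm op}\|\Xi_{SS}^{1/2}x\|_2 .$$
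Since $n\|x\|^2=\|Mx\|_2^2+n\|\Xi_{SS}^{1/2}x\|_2^2$, it follows that
$$\Lambda\le(1+\|G'\|_{\rm op}/\varsigma)^2+n/\varsigma^2 .$$
By (T2), $\mathbb P(\sqrt n/\varsigma\ge2ex)\le x^{-n/2}$ for $x\ge1$, and $\|G'\|_{\rm op}/\sqrt n$ is bounded in $L^{4q}$. Hölder's inequality completes the proof. ∎

**Lemma 3 (Coupling of the linear term).** *Fix $u\in\mathbb R^{p+1}$. There is a centred Gaussian vector $\Gamma$, with the same covariance as $\sqrt n\,\widehat Qu$, such that for every fixed $w$ and $1\le q\le n/C$,*
$$\mathbb P\big(|w^\top(\widehat Q-Q_0)u-w^\top\Gamma/\sqrt n|>C\|w\|\|u\|\,q/n\big)\le e^{-q}.$$

*Proof.* Let $\tau^2=u^\top\Xi u$. If $\tau=0$, then $(\widehat Q-Q_0)u=N^\top Mu/n$ is already Gaussian. Otherwise put
$$\xi=Nu/\tau,\qquad a=\Xi u/\tau,\qquad N'=N-\xi a^\top .$$
Then $\xi\sim\mathcal N(0,I_n)$ is independent of $N'$, and $Du=Mu+\tau\xi$. With $B=\tau M^\top+au^\top M^\top$, expansion gives
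$$n(\widehat Q-Q_0)u=B\xi+\tau a(\|\xi\|_2^2-n)+\|Du\|_2\,\xi_1,\qquad \xi_1=N'^\top Du/\|Du\|_2 .$$
The vector $\xi_1\sim\mathcal N(0,\Xi-aa^\top)$ is independent of $\xi$.

Let $\chi$ be an independent copy of $\|\xi\|_2$, and put $\xi'=\chi\xi/\|\xi\|_2$. Let $\xi_0$ be obtained from $\|\xi\|_2^2$ as in (T3). The length and direction of $\xi$ are independent, so $\xi',\xi_0,\xi_1$ are independent and Gaussian. Define
$$\sqrt n\,\Gamma=B\xi'+\tau a\sqrt{2n}\,\xi_0+\sqrt n\,\|u\|\,\xi_1 .$$
In each of the last two sums the three terms are uncorrelated, and corresponding terms have the same covariance. So $\Gamma$ has the required law.

We have $\tau\le\|u\|$, $|a^\top w|\le\|w\|$ and $\|B^\top w\|_2\le2\sqrt n\|w\|\|u\|$. Also, $\|Du\|_2$ is $\tau$-Lipschitz in $\xi$, with second moment $n\|u\|^2$ and variance at most $\tau^2$. By (T1) and (T3), the following hold with probability at least $1-Ce^{-q}$:
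$$|w^\top B(\xi-\xi')|=\frac{|w^\top B\xi|}{\|\xi\|_2}\,\big|\|\xi\|_2-\chi\big|\le C\|w\|\|u\|q,\qquad \big|\|\xi\|_2^2-n-\sqrt{2n}\,\xi_0\big|\le Cq,$$
$$\big|\|Du\|_2-\sqrt n\|u\|\big|\le C\|u\|\sqrt q,\qquad |w^\top\xi_1|\le C\|w\|\sqrt q .$$
Subtracting the two sums proves the lemma. ∎

## Proof of Theorem 1

We need a slightly more general witness. Fix $u_0\in\mathbb R^{p+1}$ and $c\in\mathbb R^S$, and let $u(Q)$ be the unique element of $u_0+\mathbb R^S$ with $(Qu(Q))_S=c$. The Lasso is the case $(u_0,c)=(e_y,\lambda z)$, and the first identity in (A1) holds in general.

Write $u=u(Q_\star)$, $\hat u=u(\widehat Q)$ and $\Delta=\widehat Q-Q_\star$. Fix a vector $w$, and let $F=\mathbb R^S+\operatorname{span}(u,w)$ and $\epsilon=\epsilon_F$. By (A1) and (5),
$$\|\hat u-u\|\le\Lambda\epsilon\|u\|,\qquad \|Dx\|_2^2\le n(1+\epsilon)\|x\|^2\quad(x\in F). \tag{A2}$$

**Step 1: derivatives.** Put $r=D\hat u$, $R=(D_S^\top D_S)^{-1}$ and $P=DRD^\top$. Differentiating $(D^\top D\hat u)_S=nc$ gives
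$$d\hat u=-R(dD^\top r+D^\top dD\,\hat u),\qquad dr=(I-P)\,dD\,\hat u-DR\,dD^\top r. \tag{A3}$$

All functions of $G$ used below are smooth outside the set $\{\varsigma=0\}$ from the proof of Lemma 2. This is an algebraic set of codimension $n-2s+1\ge2$, so almost every line parallel to a coordinate axis avoids it. The functions and their gradients are bounded by polynomials of fixed degree in $\|G\|_{\rm op}$ and $1/\varsigma$. They therefore lie in $W^{1,q}$ for $q\le n/C$, which justifies (T1) and integration by parts.

**Step 2: the mean.** We use $\mathbb E[N_{ia}f(D)]=\sum_b\Xi_{ab}\,\mathbb E[\partial f/\partial D_{ib}]$. By (A3),
$$\frac{\partial r_i}{\partial D_{ib}}=(1-P_{ii})\hat u_b-(DR)_{ib}r_i,\qquad \frac{\partial\hat u_a}{\partial D_{ib}}=-R_{ab}r_i-(DR)_{ia}\hat u_b .$$
Let $\hat\gamma=\operatorname{tr}(\Xi R)$. Since $\operatorname{tr}P=s$, we obtain
$$\mathbb E[(Nw)^\top r]=(n-s)\,w^\top\Xi\,\mathbb E\hat u-\mathbb E[r^\top DR\,\Xi w],$$
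$$\mathbb E[(Mw)^\top N\hat u]=-\mathbb E[\hat\gamma\,(Mw)^\top r]-\mathbb E[(Mw)^\top DR\,\Xi\hat u].$$
Now $nw^\top\widehat Q\hat u=(Mw)^\top r+(Nw)^\top r$ and $(Mw)^\top r=nw^\top A\hat u+(Mw)^\top N\hat u$. Together with (4), these identities give
$$n\,\mathbb E[w^\top\Delta\hat u]=-\mathbb E[r^\top DR\,\Xi w]-\frac{\mathbb E\big[(Mw)^\top DR\,\Xi\hat u+(\hat\gamma-\gamma)(Mw)^\top r\big]}{1+\gamma}.$$

Because $\Xi_{SS}\preceq T$, the matrix $J=\Xi^{1/2}R\,\Xi^{1/2}$ has norm at most $\Lambda/n$. Hence
$$\|DR\,\Xi x\|_2^2=x^\top\Xi R\,\Xi x\le\Lambda\|x\|^2/n$$
for every $x$. Also $\|Mw\|_2\le\sqrt n\|w\|$. By (A2), Lemma 2 and the Cauchy–Schwarz inequality,
$$|\mathbb E[w^\top\Delta\hat u]|\le C\|w\|\|u\|\big(1/n+\|\hat\gamma-\gamma\|_{L^2}\big). \tag{A4}$$

**Step 3: the trace.** Apply (A4) with $u_0=0$ and $w=u=(Q_\star)_{SS}^{-1}c$. In this case
$$w^\top\Delta\hat u=c^\top(Q_\star)_{SS}^{-1}c-c^\top\widehat Q_{SS}^{-1}c,\qquad \|u\|^2\le\tfrac43\,c^\top(Q_\star)_{SS}^{-1}c .$$
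Sum over the columns $c$ of $\Xi_{SS}^{1/2}$ and divide by $n$. By (4),
$$|\mathbb E\hat\gamma-\gamma|\le C\gamma\big(1/n+\|\hat\gamma-\gamma\|_{L^2}\big).$$

The gradient of $\hat\gamma$ with respect to $G$ is $-2DR\,\Xi R\,\Xi^{1/2}$. Its squared Frobenius norm is $4\operatorname{tr}J^3\le4s\Lambda^3/n^3$. By (T1), $\|\hat\gamma-\mathbb E\hat\gamma\|_{L^2}\le C/n$.

Since $\gamma\le s/(n-s)$, the factor $C\gamma$ above is at most $1/2$ once $n/s$ exceeds an absolute constant. The last two bounds then give $\|\hat\gamma-\gamma\|_{L^2}\le C/n$. Thus, for all $u_0$, $c$ and $w$,
$$|\mathbb E[w^\top\Delta\hat u]|\le C\|w\|\|u\|/n. \tag{A5}$$

**Step 4: the nonlinear part.** Put $x_1=\hat u-u$, $x_2=\widehat Q_{SS}^{-1}(\Delta w)_S$ and $f=w^\top\Delta x_1$. By (A3),
$$n\,df=(Dx_1)^\top dD\,w+(Dw)^\top dD\,x_1-(D\hat u)^\top dD\,x_2-(Dx_2)^\top dD\,\hat u .$$
For $x,x'\in F$, the linear form $dG\mapsto(Dx)^\top dD\,x'$ has norm
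$$\|Dx\|_2\|\Xi^{1/2}x'\|_2\le\sqrt{n(1+\epsilon)}\,\|x\|\|x'\|.$$
Moreover, $\|x_1\|\le\Lambda\epsilon\|u\|$ and $\|x_2\|\le\Lambda\epsilon\|w\|$. Therefore
$$\|\nabla f\|_2\le4\sqrt{(1+\epsilon)/n}\;\Lambda\epsilon\,(1+\Lambda\epsilon)\,\|w\|\|u\| .$$
For $2\le q\le n/C$, Lemma 2, Hölder's inequality and (T1) give
$$\|f-\mathbb Ef\|_{L^q}\le C\|w\|\|u\|\sqrt{q(s+q)}/n. \tag{A6}$$

**Step 5: conclusion.** Take $(u_0,c)=(e_y,\lambda z)$ and $w=w_j$. By (A1),
$$\widehat\psi_j-\psi_j=w_j^\top\Delta\hat u=\mathbb E[w_j^\top\Delta\hat u]+w_j^\top(\widehat Q-Q_0)u+(f-\mathbb Ef).$$
The first term is bounded by (A5), which is also the claim about the bias. The third is bounded by (A6) and Markov's inequality. For the second, apply Lemma 3 and put $g_j=w_j^\top\Gamma$. The vector $\Gamma$ does not depend on $j$, so $g\sim\mathcal N(0,V)$. ∎

## Proof of Theorem 3

Write $|x|_*=\|\bar T^{-1/2}x_S\|_2$ and $d=\beta_S-\bar\psi_S=\lambda\bar T^{-1}v_\nu$. The $i$th row of $[X_0\ \ X_0\beta]$ has inner product $x_{iS}^\top d$ with $\bar u$, and $\bar u^\top\bar A\bar u=d^\top\Sigma_{SS}d\le\bar\rho^2$.

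**Step 1: subsampling.** Generate $I$ by pairing the rows at random and choosing one row from each pair with a uniform sign. If the number of rows is odd, first discard one row at random.

For vectors $y_i$, the mean over $I$ minus the mean over the paired rows is $(2n)^{-1}\sum_l\epsilon_l(y_{i_l}-y_{i'_l})$. Discarding a row changes the overall mean by at most $\max_i\|y_i\|_2/n$. By (T4), with probability at least $1-e^{-q}$, the mean over $I$ differs from the overall mean by at most
$$\frac Cn\Big\{\Big(\sum_i\|y_i\|_2^2\Big)^{1/2}+\sqrt q\,\Big\|\sum_iy_iy_i^\top\Big\|_{\rm op}^{1/2}\Big\}.$$

Let $\Delta_1=A-\bar A$ and $\tilde x_i=\bar T^{-1/2}x_{iS}$, so that $\sum_i\tilde x_i\tilde x_i^\top\preceq3nI_s$ and $\|\tilde x_i\|_2^2\le h$. Apply the bound to
$$y_i=(x_i^\top\bar w_j)(x_{iS}^\top d),\qquad y_i=(x_i^\top\bar w_j)\tilde x_i,\qquad y_i=(x_{iS}^\top d)\tilde x_i,$$
with $q=CL$ in the first two cases and $q=C\ell$ in the third. With probability at least $1-\alpha/4$, for all $j$,
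$$|\bar w_j^\top\Delta_1\bar u|\le CK_j\bar\rho\sqrt{\frac Ln},\qquad |\Delta_1\bar w_j|_*\le CK_j\sqrt{\frac{s+L}n},\qquad |\Delta_1\bar u|_*\le C\bar\rho\sqrt{\frac{h\ell}n}. \tag{A7}$$

Next apply the matrix bound in (T4) to the paired differences of $\tilde x_i\tilde x_i^\top/(2n)$. Its variance parameter is at most $2h/n$, and a discarded row contributes at most $h/n$. Since $n\ge ChL$, we get $T\succeq\bar T/2$ with probability at least $1-\alpha/4$. Fix a half-sample for which this and (A7) hold.

**Step 2: the correction of the penalties.** We have
$$\Delta:=Q_\star-\bar Q=\frac{\Delta_1}{1+\gamma}-\Delta_2,\qquad \Delta_2=\frac{\gamma}{1+\gamma}\bar A+\frac sn\,\Xi,\qquad \frac\gamma{1+\gamma}\le\frac sn .$$
Both $\bar w_j^\top\bar Q\bar w_j$ and $(\bar w_j)_S^\top\bar T(\bar w_j)_S$ are at most $\bar\sigma_j^2$. The vector $\Xi\bar u$ vanishes on $S^c$ and equals $\lambda z-\Sigma_{SS}d$ on $S$, so $|\Xi\bar u|_*\le\bar\rho$. The Cauchy–Schwarz inequality now gives
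$$|\bar w_j^\top\Delta_2\bar u|\le2\bar\sigma_j\bar\rho\,\frac sn,\qquad |\Delta_2\bar w_j|_*\le\bar\sigma_j\frac sn,\qquad |\Delta_2\bar u|_*\le2\bar\rho\,\frac sn. \tag{A8}$$

**Step 3: conclusion.** The two identities in (A1) give
$$\psi_j-\bar\psi_j=\bar w_j^\top\Delta\bar u-(\Delta\bar w_j)_S^\top(Q_\star)_{SS}^{-1}(\Delta\bar u)_S .$$
Since $(Q_\star)_{SS}\succeq\frac38\bar T$, the bounds (A7) and (A8) yield
$$|\psi_j-\bar\psi_j|\le CK_j\bar\rho\Big(\sqrt{\frac Ln}+\frac sn+\frac{\sqrt{(s+L)h\ell}}n\Big)\le CK_j\bar\rho\Big(\sqrt{\frac Ln}+\frac{\sqrt{sh\ell}}n\Big),$$
where we used $s\le h$ and $h\ell\le n$.

By (9), $\sigma_j\le2\bar\sigma_j$ and $\rho\le2(\sigma+\nu\|\beta\|_2+\bar\rho)$. Theorem 1 and (8) give $|\widehat\psi_j-\psi_j|\le C\sigma_j\rho\sqrt{L/n}$ for all $j$, with conditional probability at least $1-\alpha/2$. Adding the two bounds proves the first claim. The second follows from (3). ∎

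## Proof of Proposition 3

**Step 1: the design.** Let $H$ be the $s\times s$ Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$. It is symmetric with entries $\pm1$, and it satisfies $H^2=sI_s$ and $H\mathbf 1=\sqrt s\,\mathbf 1$. Denote its columns by $H_l$. The $2n$ rows of $X_0$ are equally many copies of the $4s$ vectors
$$\big(eH_l^\top,\ (e+e')/\sqrt2\big),\qquad 1\le l\le s,\quad e,e'\in\{-1,1\}.$$
With $a=\mathbf 1/\sqrt s$, the last coordinate is $x_{ip}=(x_{iS}^\top a+e_i')/\sqrt2$. Hence $\Sigma_{SS}=I_s$, $\Sigma_{pS}=a^\top/\sqrt2$ and $\Sigma_{pp}=1$, and all $K_j$ are bounded.

The coefficients of Section 1.3 satisfy $a^\top z=-a^\top\beta_S=\sqrt s/2$. Therefore
$$c_\nu=\frac{\sqrt s}{4\sqrt2}\Big|1-\frac1\lambda\Big|,\qquad a^\top v'=\frac{\sqrt s}2\Big(1-\frac{1-s/n}\lambda\Big),\qquad \theta_\nu=1-\frac\lambda2 .$$
Together with $\|\beta\|_2=O(\sqrt s)$, this proves the deterministic claims. For both values of $\lambda$, (6) gives $t\to1$ and $\lambda_e\to1$.

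**Step 2: the half-sample.** Let $n_l$ be the number of rows of type $l$ in $I$. Put $\mu_l=sn_l/n$ and $o_l=H_l/\sqrt s$, so that $\Sigma_{I,SS}=\sum_l\mu_lo_lo_l^\top$. Hypergeometric tail bounds give $\max_l|\mu_l-1|=O_P(\sqrt{s\log s/n})$.

The numbers $\pi_l=1/(\mu_l+t)$ are exchangeable, because $t$ is a symmetric function of the $\mu_l$. Their mean is $\bar\pi=1/2+o_P(1)$. Let $v''=(\Sigma_{I,SS}+tI_s)^{-1}v'$. For $x\in\{e_1,\dots,e_s,a\}$,
$$x^\top v''-\bar\pi\,x^\top v'=\sum_l(\pi_l-\bar\pi)(o_l^\top x)(o_l^\top v').$$
Since $|o_l^\top x|=s^{-1/2}$, the squared weights in this sum add up to $\|v'\|_2^2/s=O(1)$.

Given their unordered values, the $\pi_l$ are uniformly permuted and hence negatively associated [19]. Hoeffding's inequality therefore applies separately to the terms with positive and with negative weights. Uniformly over the $s+1$ choices of $x$, the sum is $O_P(\sqrt{s/n}\,\log s)=o_P(1)$. By (7),
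$$\psi_j=(\beta_j-z_j)/2+o_P(1)\qquad\text{uniformly in }j\in S.$$

**Step 3: the confounder.** By (7) again,
$$\sqrt2\,\psi_p/\lambda=a^\top v'-t\,a^\top v''+\frac1n\sum_{i\in I}e_i'\,x_{iS}^\top v'' .$$
The counts $(n_l)$ determine $v''$. Given these counts, the sums of $e_ie_i'$ within the types are independent and centred, with variances at most $n_l$. The last term thus has conditional variance at most $v''^\top\Sigma_{I,SS}v''/n=O(s/n)$. By Step 2,
$$\psi_p=\big(1+o_P(1)\big)\frac{a^\top v'}{2\sqrt2}+o_P(1).$$

Finally, (9) gives $\sigma_j=O(1)$ and $\rho=O(\sqrt s)$. By Theorem 1, $\|\widehat\psi-\psi\|_\infty=O_P(\sqrt{s\log s/n})=o_P(1)$.

At $\lambda=1$ we have $a^\top v'/(2\sqrt2)=s^{3/2}/(4\sqrt2\,n)\ge6/(4\sqrt2)>1$, so $\widehat\psi\notin\overline{\mathcal B}$ with probability tending to one. At $\lambda=1-s/n$ we have $a^\top v'=0$, so $\widehat\psi\in\mathcal B$ with probability tending to one. Both claims now follow from (3). ∎
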